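# Isoperimetric Clustering of Trees in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that computes the $k$th isoperimetric number of a weighted tree with potentials, together with a minimizing subpartition, in $O(n)$ time. The bound is optimal and depends neither on $k$ nor on the weights, which may be real numbers. The previous algorithm, due to Daneshgar, Javadi and Shariat Razavi, takes $O(n\log(nW))$ time for integer weights bounded by $W$. We also reduce the cost of their post-processing task from $O(n^2)$ to $O(n)$. Finally, we solve the problem in strongly polynomial time on outerplanar graphs, although it is known to be NP-hard on graphs of treewidth two.

## I. Introduction

### A. A short survey of the results

Graph-based clustering represents a data set by a weighted graph and looks for groups of vertices that are weakly attached to the rest. The *isoperimetric* criterion asks for $k$ disjoint sets whose largest ratio of outgoing flow to weight is as small as possible. The sets need not cover the graph, so outliers may be left out. Daneshgar, Javadi and Shariat Razavi [1] built a clustering method on the exact solution of this problem on a spanning tree. In this article we determine the time complexity of that step.

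**Theoretical aspects.** The main theorem of [1] finds the optimum on a tree by bisection. Its stated running time of $O(n\log n)$ presumes polynomially bounded integer weights, since the number of bisection steps grows with the length of the weights. Our main result (Theorem 3) removes both the logarithm and the dependence on the weights. We also enlarge the class of graphs on which the problem is exactly solvable in polynomial time, from trees to outerplanar graphs (Theorem 11).

**Practical aspects.** The minimizer we return has connected parts, and no part can absorb further unclustered vertices while staying connected and optimal. The quadratic post-processing of [1] is designed to achieve this. Thus everything that follows the construction of the weighted spanning tree now takes linear time. Our results are worst-case bounds. We have not optimized the constants and we report no experiments.

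### B. Background and related work

Higher isoperimetric numbers are studied in [3], and minimax descriptions of them for forests appear in [4]. For trees and $k=2$, a linear algorithm goes back to Mohar [5]. For arbitrary $k$, Daneshgar and Javadi [2] solved the decision problem on trees in linear time, and [1] turned this into an exact algorithm. The later parallel implementation [6] keeps the bisection. Javadi and Ashkboos [7] decide a variant with connected parts and a bound on the number of outliers in $O(k^2n^3)$ time, and [8] treats the mean version. We know of no earlier improvement on the bound of [1].

We use Megiddo's parametric search [9], with Cole's idea [10] of letting each part of a computation advance as soon as its own comparisons are settled. These methods normally lose logarithmic factors. The closest work in technique is that of Frederickson [11] and Frederickson and Zhou [12]. They solve max–min tree partitioning in linear time by making the feasibility test faster as the search proceeds, and we borrow this principle from them. Related methods give linear algorithms for dispersion on trees [13] and for finding a single subtree of maximum mean [14].

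The algorithm of [12] searches sorted matrices of subpath weights, which exist because weight is monotone under inclusion. Normalized flow has no such monotonicity. In fact max–min partitioning with positive weights is a special case of our problem, as shown after Theorem 3.

Our replacement for sorted matrices is Lemma 7. It shows that the input–output maps of two adjacent parts of the tree can be composed in logarithmic time, plus a cost that is paid for by the shrinking of their descriptions. We combine it with standard tools: tree contraction [15], [16], parallel merging [17], persistent search trees [18] and linear-time selection [19].

## II. The Model and the Algorithm

A *weighted graph* $(G,\omega,\varphi,p)$ has a set $V$ of $n\ge2$ vertices, vertex weights $\omega>0$, edge flows $\varphi\ge0$ and a potential $p:V\to\mathbb R$ of arbitrary sign. Functions are extended to sets by summation, and $\partial A$ is the set of edges with exactly one end in $A$. Let $\mathscr D_k(V)$ be the set of *$k$-subpartitions*, that is, families of $k$ disjoint nonempty subsets of $V$. Define

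$$
\mathrm{MISO}_k(G):=\min_{\{A_1,\dots,A_k\}\in\mathscr D_k(V)}\ \max_{1\le i\le k}\ \frac{\varphi(\partial A_i)+p(A_i)}{\omega(A_i)} .
$$

The quotient is the *normalized flow* of $A_i$. Vertices outside all parts are *residue vertices*. Call a minimizer *saturated* if its parts are connected and no part can be enlarged, by a nonempty set of residue vertices, to a connected set of normalized flow at most $\mathrm{MISO}_k(G)$.

Arithmetic operations and comparisons have unit cost. The size of the numbers is discussed in Section III-B. The following two results are known.

**Theorem 1 ([2]).** *Given a weighted tree $T$, an integer $k$ and a number $\lambda$, one can decide in $O(n)$ time whether $\mathrm{MISO}_k(T)\le\lambda$.*

**Theorem 2 ([1, Theorem 3], with the dependence on the weights made explicit).** *If the weights, flows and potentials of $T$ are integers bounded by $W$, with $\varphi>0$ and $p\ge0$, then $\mathrm{MISO}_k(T)$ and a minimizer can be found in $O(n\log(nW))$ time.*

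We strengthen Theorem 2 as follows.

**Theorem 3.** *A deterministic algorithm, given any weighted tree $(T,\omega,\varphi,p)$ and any $1\le k\le n$, finds $\mathrm{MISO}_k(T)$ and a saturated minimizer in $O(n)$ time. The implied constant is absolute. For integer data of absolute value at most $W$, it uses only integers of $O(\log(nW))$ bits.*

The bound is optimal for every $k$: when $\varphi=0$ and $\omega=1$, the problem is to select the $k$th smallest potential.

To recover max–min partitioning, take $\varphi=1$ and $p(v)=2-\deg v$. Every connected set $A$ then has normalized flow $2/\omega(A)$. Hence $2/\mathrm{MISO}_k(T)$ is the largest possible weight of the lightest part in a partition of $T$ into $k$ subtrees.

The proof of Theorem 3 occupies this section and the next. The algorithm has three phases.

1. Express the decision procedure as a formula, and plan a contraction of that formula.
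2. Carry out the contraction with $\lambda$ unknown. Settle its comparisons by evaluating the partly contracted formula at trial values.
3. Extract a minimizer and saturate it.

### A. The decision procedure as a formula

For $\lambda\in\mathbb R$, put $a_v:=\lambda\omega(v)-p(v)$ and define the *surplus*

$$S(A):=\sum_{v\in A}a_v-\varphi(\partial A).$$

If $A$ and $R$ are disjoint and $\varphi(A,R)$ is the total flow between them, then

$$S(A\cup R)=S(A)+S(R)+2\varphi(A,R).\tag{1}$$

A nonempty set is *good* if its surplus is nonnegative. Let $N(\lambda)$ be the largest number of disjoint good sets. By (1), every good set has a good connected component, so the sets may be taken connected. With $\lambda^*:=\mathrm{MISO}_k$, we have

$$N(\lambda)\ge k\iff\lambda\ge\lambda^*.\tag{2}$$

Give $\mathbb L:=\mathbb Z\times\mathbb R$ componentwise addition and the lexicographic order. We call the first coordinate the *count*. A *transfer map* is an order-preserving map $f:\mathbb L\to\mathbb L$ such that $f(\xi+(1,0))=f(\xi)+(1,0)$. It is determined by the values $f(x):=f(0,x)$ for $x\in\mathbb R$. Translations are transfer maps, and so are compositions of transfer maps.

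For $t\ge0$ define

$$
\Gamma_t(c,x):=\begin{cases}(c,\max\{x,-t\}),&x<t,\\ (c+1,-t),&x\ge t.\end{cases}
$$

This is a transfer map, because $\Gamma_t(c,x)$ is nondecreasing in $x$ and lies between $(c,-t)$ and $(c+1,-t)$.

Root $T$ at a vertex $r$. Let $\varphi_v$ be the flow on the edge from $v$ to its parent, with $\varphi_r:=0$, and set

$$\xi_v:=\Gamma_{\varphi_v}\Big((0,a_v)+\sum_{u\text{ child of }v}\xi_u\Big).\tag{3}$$

The next lemma restates the algorithm of Theorem 1. We include the argument of [2] in our notation.

**Lemma 4.** *We have $\xi_r=(N(\lambda),0)$. For a given $\lambda$, a family of $N(\lambda)$ disjoint connected good sets can be found in $O(n)$ time.*

*Proof.* We use induction on the number of vertices, for arbitrary real numbers $a_v$. The case of one vertex is clear. Let $v\ne r$ be a leaf with parent $u$, and let $\xi_v=(c,y)$. Delete $v$ and add $y$ to $a_u$. Write $S'$ and $N'$ for the surplus and the optimum of the new tree. It suffices to show that $N=N'+c$.

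Suppose $a_v\ge\varphi_v$. Then $c=1$, the set $\{v\}$ is good, and $S'(A)=S(A)$ whenever $v\notin A$. At most one member of a disjoint family contains $v$, so $N=N'+1$.

Suppose $a_v<\varphi_v$. Then $c=0$, and a connected good set containing $v$ also contains $u$. For $v\notin A$ we have $S'(A)=S(A)$ if $u\notin A$, and $S'(A)=\max\{S(A),S(A\cup\{v\})\}$ if $u\in A$. Hence $N=N'$.

To obtain the family, undo the deletions. In the first case $v$ starts a new set. In the second case it joins the set of $u$, provided there is one and $a_v\ge-\varphi_v$. ∎

A *formula* is a rooted tree in which every inner node has two children. Every node $z$ carries a transfer map $f_z$, and every leaf $\ell$ also carries a real input $x_\ell$. The value of a leaf is $f_\ell(x_\ell)$. The value of an inner node $z$ is $f_z$ applied to the sum of the values of its children.

We turn (3) into a formula as follows. For a vertex $v$, start from a leaf with input $a_v$. Add the formulas of the children of $v$ one at a time, using one new inner node for each. The topmost node created for $v$ carries $\Gamma_{\varphi_v}$, and the others carry the identity. This *initial formula* has $n$ leaves, and its root has value $(N(\lambda),0)$.

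### B. Tables and their composition

A *table* of a transfer map $f$ is a partition of $\mathbb R$ into finitely many nonempty intervals, called *pieces*, with an expression for $f$ on each. Pieces have the form $[t,t')$ or $(-\infty,t')$, where $t'\le\infty$. A piece is either

- *flat*, with $f(x)=(c,y)$, in which case $y$ is its *height*; or
- *sliding*, with $f(x)=(c,x+y)$.

At most one piece may be sliding. We write $|f|$ for the number of pieces of the table at hand, which need not be minimal. The identity and $\Gamma_t$ have tables with at most three pieces. A *run* is a maximal sequence of consecutive flat pieces with the same count.

**Lemma 5.** *A table has at most two different counts and at most three runs. List its pieces by decreasing count, and from left to right within each count. Then the second coordinate of $f$ is nondecreasing along this list.*

*Proof.* For $x<x'$ we have $(0,x)<(0,x')<(1,x)$, and therefore

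$$f(x)\le f(x')\le f(x)+(1,0).$$

So the count changes at most once, and only by $+1$. A run can be ended only by this change or by the sliding piece. If $f(x)$ and $f(x')$ have equal counts, the first inequality orders their second coordinates as claimed. Otherwise the second inequality does. ∎

Call a deterministic procedure *batched* if it only copies, adds and subtracts real data, and learns about them only in *rounds*. In a round it submits a list of real numbers, called *questions*, and is told their signs. Each question costs one unit of time.

We store the sliding piece and the counts of the runs explicitly. Each run is stored in an AVL tree with one piece per node. Every node has two offsets, to be added to all endpoints and to all heights, respectively, in its subtree. Offsets are pushed down before a node is restructured. All changes are made on copies of the affected nodes [18], so old tables remain usable. For runs with at most $q$ pieces, the standard operations have these costs:

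- Shifting all endpoints, all heights or the count takes $O(1)$ time.
- Splitting at a located piece and concatenating take $O(\log q)$ time and ask no questions.
- Listing the pieces of a tree, or building a tree from a list, takes linear time and asks no questions.
- Searching by endpoint or by height takes $O(\log q)$ time and rounds. Heights within a run are sorted by Lemma 5.

We need the following form of parallel merging (see [17]).

**Lemma 6.** *A batched procedure merges two sorted lists of total length $q\ge2$ in $O(q)$ time and $O(\log q)$ rounds.*

*Proof.* Call the lists $X$ and $Y$. Break ties by a fixed preference between the lists, and then by position. Let $L:=\lceil\log_2q\rceil$. The item $X_i$ is among the first $j$ items of the merged list exactly when $i\le j$ and $Y_{j-i+1}$ either does not exist or follows $X_i$. So a binary search finds how many of the first $j$ items come from each list.

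Run these searches side by side for all multiples $j\le q$ of $L$. They cut the task into independent merges of at most $L$ items, which we also run side by side. Each of the two steps takes $O(L)$ rounds and $O(q)$ time. ∎

The next lemma is the core of the algorithm. It says that a composition can be expensive only if the resulting table is correspondingly shorter.

**Lemma 7.** *Given tables of transfer maps $f$ and $g$, put $q:=|f|+|g|$. A batched procedure computes a table of $g\circ f$ in $O(\log q)$ rounds, leaving its inputs intact. For some integer $d\ge0$ depending on the inputs, it takes $O(d+\log q)$ time and*

$$|g\circ f|\le|f|+|g|+4-d/2.\tag{4}$$

*Proof.* Let $J$ be the interval of second coordinates that $f$ takes on its sliding piece, and let $K$ be the sliding piece of $g$. Either is empty if the relevant piece does not exist. We treat the pieces of $f$ in three groups.

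*The sliding piece.* Here $f(x)=(c,x+y)$, so $(g\circ f)(x)=(c,0)+g(x+y)$. Locate the ends of $J$ in the table of $g$, split off the pieces that meet $J$, and trim the first and last of them to $J$. Subtract $y$ from their endpoints and add $c$ to their counts. If one of them is sliding, add $y$ to its constant term.

This takes $O(\log q)$ time and rounds. It produces $|g|-d_g$ pieces, where $d_g$ is the number of pieces of $g$ that do not meet $J$.

*Flat pieces with height in $K$.* These are consecutive within each run. On $K$ the map $g$ is a translation, so it suffices to split them off and shift their heights and counts. This also takes $O(\log q)$ time and rounds.

*The other flat pieces.* Let $d_f$ be their number. They form at most six *segments* of consecutive pieces, at most two in each run.

By Lemma 5, the height of any flat piece of $f$ is a lower bound or an upper bound for $J$. The piece of $g$ containing that height therefore either misses $J$, or is the first or last piece meeting $J$. This leaves at most $d_g+2$ *candidate* pieces of $g$. We list them from left to right in $O(d_g+\log q)$ time.

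Using Lemma 6, merge the heights of each segment with the left endpoints of the candidates, placing an endpoint before an equal height. This identifies the candidate containing each height. That candidate is flat, since the height is not in $K$. Within each segment, fuse consecutive pieces whose heights lie in the same candidate. The map $g\circ f$ is constant on each fused piece. With $d:=d_f+d_g\le q$, this takes $O(d+\log q)$ time and $O(\log q)$ rounds.

Let $e$ be the number of pieces obtained from this group. Clearly $e\le d_f$. When the segments are arranged in the order of Lemma 5, all their heights form one nondecreasing sequence. Along it the containing candidate changes at most $d_g+1$ times. Since there are at most six segments, $e\le d_g+7$. Averaging the two bounds gives $e\le(d+7)/2$. The total number of pieces is thus at most

$$(|g|-d_g)+(|f|-d_f)+e\le|f|+|g|+4-d/2 .$$

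Only the first group can produce a sliding piece, and it produces at most one. By Lemma 5 for $g\circ f$, the count changes at most once among the new pieces of a segment. So we can store the pieces of the third group in $O(1)$ search trees of constant count, in $O(e+1)$ time. The whole result now consists of $O(1)$ such trees and possibly a sliding piece. Concatenating neighbouring trees of equal count gives the runs in $O(\log q)$ time. ∎

### C. Contracting the formula

Suppose an inner node $z$ has children $\ell$ and $w$, where $\ell$ is a leaf. A *rake* contracts these three nodes, its *operands*, into one node. The new node inherits the children or the input of $w$, and carries the transfer map

$$\xi\longmapsto f_z\big(f_w(\xi)+f_\ell(x_\ell)\big).\tag{5}$$

A rake preserves the value of the root.

We plan the rakes in *levels*, using only the shape of the formula. If there are $m\ge2$ leaves, at least $m/2$ inner nodes have a leaf child. Keep those whose depth has the more frequent parity. Their triples of operands are disjoint, and raking them all leaves at most $3m/4$ leaves. These rakes form one level. Repeat until a single leaf remains, and let the evaluation of that leaf form the last level $H$.

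The rakes and the final evaluation are called *jobs*. We have $H=O(\log n)$ and

$$\#\{\text{jobs of level }h\}\le(3/4)^{h-1}n.\tag{6}$$

Every node, initial or created, is an operand of exactly one job. So the jobs form a rooted tree, in which the parent of a job is the job that uses its result. Levels increase strictly towards the root, which is the final job.

The jobs may be executed in any order in which every job comes after its children. Indeed, each node represents a fixed connected set of nodes of the initial formula. Whether it is a leaf, and whether it is the parent of another such node, does not depend on contractions elsewhere.

**Lemma 8.** *There are absolute integer constants $\kappa$ and $C$ such that, for every fixed $\lambda$, the jobs are batched procedures with the following properties.*

1. *An operand of a job of level $h$ has at most $7\cdot2^{h-1}$ pieces.*
2. *A job of level $h$ uses at most $\kappa h$ rounds.*
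3. *All jobs together take at most $Cn$ time. In particular, they ask at most $Cn$ questions.*

*Proof.* To perform (5), evaluate $f_\ell(x_\ell)$ by a search, shift the table of $f_w$ by the result, and apply Lemma 7.

By (4), $|g\circ f|+4\le(|f|+4)+(|g|+4)$. Initially $|f|+4\le7$, so the first claim follows by induction. The second claim then follows from Lemma 7.

The initial formula has at most $6n$ pieces in total. By (4), a rake increases this total by at most $4-d/2$. There are $n-1$ rakes, so their values of $d$ sum to at most $20n$. A rake of level $h$ takes $O(h+d)$ time, and the final job takes $O(H)$ time. By (6), the levels of all jobs sum to $O(n)$. ∎

### D. The search

We now run the jobs with $\lambda$ as an indeterminate. Every real number they handle is an affine function of $\lambda$, stored as a pair of coefficients. We maintain an open interval $I=(\alpha,\beta)$, initially $\mathbb R$.

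A question that is a constant function is answered at once. Any other question has a single root. Once that root is outside $I$, the question has constant sign on $I$ and can be answered with that sign.

A job starts as soon as its operands exist. When a job of level $h$ reaches its $j$th round, it puts its nonconstant questions into a list $Q_{h,j}$. It then *waits* until they are all answered, which it detects with a counter. When a rake finishes, we replace its operands by its result in the *current formula*. Until then the operands stay in place.

> **Algorithm 1:** Halve$(Q)$.
>
> 1. If $Q$ is empty, return. Otherwise let $\mu$ be a median of the roots of its questions.
> 2. If $\mu\in I$, perform a *test*: compute $N(\mu)$ by evaluating the current formula at $\lambda=\mu$. If $N(\mu)\ge k$, set $\beta\leftarrow\mu$. Otherwise set $\alpha\leftarrow\mu$.
> 3. Answer and remove every question of $Q$ whose root is outside $I$.
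> 4. Resume the jobs whose rounds are now answered. Continue until every job whose operands have been created is finished or waiting.

After Step 2 we have $\mu\le\alpha$ or $\mu\ge\beta$. Hence Step 3 removes at least half of $Q$.

> **Algorithm 2:** Given a weighted tree $T$ and an integer $k$, find $\mathrm{MISO}_k(T)$.
>
> 1. Start all jobs whose operands are initial nodes.
> 2. For $s=1,2,\dots$, perform *stage $s$*: go through the pairs $(h,j)$ with $h\le\min\{s,H\}$ and $j\le\kappa h$ in lexicographic order, and call Halve$(Q_{h,j})$ $s$ times in succession for each pair.
> 3. As soon as the final job finishes, stop and return $\beta$.

**Lemma 9.** *Throughout Algorithm 2 we have $\alpha<\lambda^*\le\beta$. Substituting any $\lambda\in I$ turns the work done so far by each job into an initial part of its ordinary execution at $\lambda$. If the algorithm stops, it returns $\lambda^*$.*

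*Proof.* An answer is correct on all of $I$ when it is given, and $I$ only shrinks. This proves the second assertion. In particular, at a tested value $\mu\in I$ the current formula arises from the initial one by rakes. So by Lemma 4 the test computes $N(\mu)$ correctly, and by (2) the update preserves $\alpha<\lambda^*\le\beta$.

The final job returns one count, which equals $N(\lambda)$ for every $\lambda\in I$. By (2), $N<k$ on the nonempty interval $(\alpha,\lambda^*)\subseteq I$, whereas $N(\lambda^*)\ge k$. Hence $\lambda^*\notin I$, which means $\lambda^*=\beta$. ∎

### E. Post-processing

Apply Lemma 4 at $\lambda^*$ and keep any $k$ of the resulting sets. They form a minimizer with connected parts. The last step is the following.

**Proposition 10.** *In a weighted tree, any minimizer with connected parts can be enlarged to a saturated minimizer in $O(n)$ time.*

The proof is given in the Appendix.

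## III. Analysis

We now complete the proof of Theorem 3.

### A. Time complexity

*1) Phase I.* The initial formula is built in $O(n)$ time. Planning a level takes time proportional to the number of remaining leaves. These numbers decrease geometrically, so the total is $O(n)$.

*2) Phase II.* By Lemma 9 the interval $I$ is never empty, and the bounds of Lemma 8 apply to the symbolic execution. So the jobs take $O(n)$ time and ask at most $Cn$ questions.

Steps 1 and 3 of Halve take $O(|Q|)$ time for nonempty $Q$, by linear-time selection [19]. They remove at least $|Q|/2$ questions, so their total cost is also $O(n)$.

It remains to bound the cost of the tests and the number of stages. Let $\Phi$ be the sum of the levels of all unfinished jobs. Every node of the current formula is an operand of an unfinished job. If that job has level $h$, then by Lemma 8 the table of the node can be searched in $O(h)$ time. We substitute $\mu$ only into the entries that the search visits. Therefore

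$$\text{a test takes }O(\Phi)\text{ time.}\tag{7}$$

Consider stage $s$. Answering questions from $Q_{h,j}$ creates new questions only in later rounds of the same jobs, or in jobs of higher level. These go into lexicographically later lists. So once the stage has reached a list, that list receives no more questions during the stage.

At the end of stage $s$, each list with $h\le s$ therefore holds at most $Cn2^{-s}$ questions. There are at most $\kappa s^2$ such lists. Hence at most $\kappa Cs^22^{-s}n$ jobs of level at most $s$ are waiting.

Every unfinished job is waiting or is an ancestor of a waiting job. A job has at most $s$ ancestors of level at most $s$, counting itself. So at most $\kappa Cs^32^{-s}n$ jobs of level at most $s$ are unfinished. Using (6) for the higher levels, we find that after stage $s$

$$
\Phi\le\kappa Cs^42^{-s}n+\sum_{h>s}h(3/4)^{h-1}n=O\big((s+1)(3/4)^sn\big).\tag{8}
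$$

This also holds before the first stage, with $s=0$.

The quantity $\Phi$ never increases, and stage $s+1$ performs at most $\kappa(s+1)^3$ tests. By (7) and (8), all tests together take time

$$O\Big(n\sum_{s\ge0}(s+1)^4(3/4)^s\Big)=O(n).$$

Finally, if $s\ge H$ and $2^s>Cn$, then all lists are empty after stage $s$, so all jobs have finished. The algorithm thus stops within $O(\log n)$ stages. Calls on empty lists cost $O(\log^4n)=O(n)$ in total.

*3) Phase III.* This takes $O(n)$ time by Lemma 4 and Proposition 10.

### B. The size of the numbers

Suppose the data are integers of absolute value at most $W$. Then all our affine functions have integer coefficients. Let the *norm* of such a function be the sum of the absolute values of its two coefficients.

For a finite entry of a table, add its norm to the norms of all offsets that apply to it. Let $B_h\ge2W$ bound this sum over the initial tables and all tables created up to level $h$. We may take $B_0=2W$.

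Pushing offsets down does not increase these sums. A job applies $O(1)$ shifts to any entry, each of norm $O(B_{h-1})$. Each new entry is a signed sum of $O(1)$ numbers of that size. So we may take $B_h=O(B_{h-1})$, and $H=O(\log n)$ gives $B_H\le n^{O(1)}W$.

The numbers formed in a test, or in Phase III, are sums of $O(n)$ such affine functions. We store roots as fractions and compare by cross-multiplication. Hence all integers have $O(\log(nW))$ bits. This completes the proof of Theorem 3. ∎

In particular, the algorithm is strongly polynomial. It also runs in linear time on a word RAM when each input number fits in a constant number of words.

## IV. The Isoperimetric Numbers of Outerplanar Graphs

For every fixed $k\ge2$, the decision problem is NP-complete on weighted graphs of treewidth two [2]. Outerplanar graphs lie between trees and these graphs. We show that the lexicographic order of Section II also makes them tractable, with $k$ part of the input.

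**Theorem 11.** *For every weighted outerplanar graph $(G,\omega,\varphi,p)$ and every $1\le k\le n$, the value $\mathrm{MISO}_k(G)$ and a minimizer can be found by a strongly polynomial algorithm in $O(n^4\log n)$ time.*

*Proof.* An outerplanar graph can be drawn with its vertices on a circle and its edges as noncrossing chords [20]. The circular order can be read from a planar embedding of $G$ with an added universal vertex. Number the vertices $1,\dots,n$ in this order, and put $\varphi(ij):=0$ for nonedges.

Two disjoint connected sets cannot interlace in this order, since otherwise two of their edges would cross. So if $A$ and $B$ are such sets and $\min A<\min B$, then $B$ lies either between two consecutive elements of $A$ or beyond $\max A$.

Fix $\lambda$, and compute all surpluses in $G$. For $0\le i<j\le n+1$, let $N_{i,j}$ be the largest number of disjoint good subsets of $\{i+1,\dots,j-1\}$. Thus $N_{i,i+1}=0$ and $N(\lambda)=N_{0,n+1}$. For $A=\{v_1<\dots<v_t\}$ put $c(A):=\sum_{l<t}N_{v_l,v_{l+1}}$. For $1\le i\le j\le n$ define, in the lexicographic order,

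$$M_{i,j}:=\max\{(c(A),S(A)):\ \min A=i,\ \max A=j\}.$$

Then $M_{i,i}=(0,S(\{i\}))$. We claim that for $i<j$,

$$
M_{i,j}=\max\Big\{\big(N_{i,j},S(\{i,j\})\big),\ \max_{i<m<j}\big[M_{i,m}+M_{m,j}+\big(0,\,2\varphi(ij)-S(\{m\})\big)\big]\Big\}.\tag{9}
$$

The first term comes from $A=\{i,j\}$. The union of sets attaining $M_{i,m}$ and $M_{m,j}$ achieves at least the bracket, by (1) and $\varphi\ge0$. This proves "$\ge$".

Conversely, let $A$ attain $M_{i,j}$, with $|A|\ge3$. Let $m$ be the largest neighbour of $i$ in $A\setminus\{i,j\}$, or the smallest element of that set if it contains no neighbour of $i$. No edge $uv\ne ij$ inside $A$ has $u<m<v$. Indeed, $u=i$ contradicts the choice of $m$. If $u>i$, then $m$ is not the smallest element, so $im$ is an edge, and it crosses $uv$. Splitting $A$ at $m$ now shows that $(c(A),S(A))$ is at most the bracket. This proves (9).

Next we claim that for $j>i+1$,

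$$
N_{i,j}=\max\Big(\{N_{i+1,j}\}\cup\{1+c+N_{m,j}:\ i<m<j,\ M_{i+1,m}=(c,y),\ y\ge0\}\Big).\tag{10}
$$

Each term is the size of a family of disjoint good sets, which proves "$\ge$".

Conversely, take a largest family, with connected members. If it avoids $i+1$, then $N_{i,j}=N_{i+1,j}$. Otherwise let $A$ be the member containing $i+1$, and put $m:=\max A$. Since members do not interlace, $N_{i,j}\le1+c(A)+N_{m,j}$. Write $M_{i+1,m}=(c,y)$, so that $c\ge c(A)$. If $c=c(A)$, then $y\ge S(A)\ge0$, and this upper bound is one of the terms of (10). If $c>c(A)$, then $N_{i+1,j}\ge c+N_{m,j}\ge N_{i,j}$. This proves (10).

Evaluate (10) and then (9) in order of increasing $j-i$. This computes $N(\lambda)$ in $O(n^3)$ time, and backtracking gives an optimal family.

The computation is a batched procedure with one round for each value of $j-i$. In that round, for each entry $M_{i,j}$, we ask for the signs of the second coordinates of all its candidates and of all their pairwise differences. This makes $O(n^3)$ questions per round.

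Now run the procedure with $\lambda$ indeterminate, as in [9]. Answer each round by $O(\log n)$ halvings, using the $O(n^3)$ algorithm for the tests. As in Lemma 9, the right end of the final interval is $\lambda^*$. One more run at $\lambda^*$ gives a minimizer. The total time is $O(n^4\log n)$. Every coefficient that occurs is a signed sum of $O(n)$ input numbers, so the algorithm is strongly polynomial. ∎

## Appendix: Proof of Proposition 10

Take $\lambda=\lambda^*$, write $x^+:=\max\{x,0\}$, and precompute all values $S(\{u\})$.

Root $T$ at a vertex $z$. For $u\ne z$ with parent $v$, let $\gamma_u$ be the maximum of $S(R)+2\varphi(uv)$ over connected sets $R$ of residue vertices with top vertex $u$. If $u$ is not a residue vertex, put $\gamma_u:=-\infty$. By (1), a residue vertex $u\ne z$ satisfies

$$\gamma_u=S(\{u\})+2\varphi(uv)+\sigma_u,\qquad\text{where }\ \sigma_u:=\sum_{w\text{ child of }u}\gamma_w^+.\tag{11}$$

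*Saturating one part.* Let $A$ be a part containing $z$. Let $P$ initially be the set of neighbours of $A$ outside $A$, and put

$$b:=S(A)+\sum_{u\in P}\gamma_u^+\ \ge0.\tag{12}$$

While $P$ is nonempty, remove a vertex $u$ from it and proceed as follows.

- If $b+\gamma_u<0$, reject $u$.
- Otherwise add $u$ to $A$, add its children to $P$, and replace $b$ by $b+\min\{\gamma_u,0\}$.

The number $b$ stays nonnegative and never increases. The equality in (12) is preserved. For a rejection this holds because $\gamma_u^+=0$. For an addition, (1) and (11) show that its right side changes by $\gamma_u-\gamma_u^+=\min\{\gamma_u,0\}$. At the end, therefore, $A$ is connected and $S(A)=b\ge0$.

Every outside neighbour $u$ of the final set $A$ was rejected. Its subtree is untouched, and $\gamma_u<-b\le0$ for the final value of $b$. Let $R$ be a nonempty set of residue vertices such that $A\cup R$ is connected. The top vertices $u$ of the components of $R$ are such neighbours, so (1) gives

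$$S(A\cup R)\le b+\sum_u\gamma_u<0 .$$

Thus $A$ cannot be enlarged. This remains true when other parts later absorb residue vertices. Given the values $\gamma_u$, the time spent is $O(\sum_{v\in A}\deg v)$ for the final set $A$.

*Saturating all parts.* Move the root $z$ along an Euler tour of $T$, and saturate each part when $z$ first lies in it. We maintain $\gamma_u$ for all $u\ne z$, and $\sigma_u$ for all residue vertices $u$. Their initial values are computed from (11) in $O(n)$ time.

When the root moves from $z$ to a neighbour $z'$, only the values at these two vertices change. If $z$ is a residue vertex, subtract $\gamma_{z'}^+$ from $\sigma_z$ and compute $\gamma_z$ by (11). Otherwise set $\gamma_z:=-\infty$. If $z'$ is a residue vertex, add $\gamma_z^+$ to $\sigma_{z'}$. This takes $O(1)$ time.

After saturating a part, set $\gamma_u:=-\infty$ for the vertices it absorbed. The enlarged part is connected and contains the root, so it is disjoint from the subtree of every vertex outside it. No other maintained value changes.

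The final parts are disjoint, so the total time is $O(n)$. They are all good at $\lambda^*$, so they form a saturated minimizer. ∎
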